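# Posted Prices in Bilateral Trade: Hard to Learn Only When Easy to Beat

Claude

*Autonomous unpublished manuscript*

## Abstract

A broker repeatedly posts one price to a seller and one to a buyer, sees only whether they trade, and competes with the best fixed pair of prices. For independent regular valuations, Brüstle, Di Gregorio, Fusco, and Leonardi showed that the minimax regret is $\tilde\Theta(T^{3/5})$, although pricing to one regular agent costs only $\tilde\Theta(\sqrt T)$. The two problems also differ economically: with one agent a posted price is an optimal mechanism, and with two it need not be. We show that the second difference accounts for the first.

If no truthful mechanism beats the best posted prices by more than $g$ per round, the minimax regret is $\tilde\Theta(\sqrt T+g^{1/5}T^{3/5})$, and one algorithm attains it for all $g$. A broker allowed one counteroffer per agent has minimax regret $\tilde\Theta(\sqrt T)$ over all regular instances, while learning only from the trade bits of ordinary posted prices. Both upper bounds follow from a black-box reduction to one-sided pricing that holds for arbitrary independent valuations.

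## 1 Introduction

In bilateral trade, a broker buys a good from a seller and resells it to a buyer without knowing either valuation [12]. Brüstle et al. [1] determined the cost of learning the most profitable posted prices. Bilateral trade matches one-sided pricing for adversarial valuations, at $T^{2/3}$, and for independent monotone-hazard-rate (MHR) valuations, at $\sqrt T$. Independent regular valuations are the exception: the rate is $T^{3/5}$, against $\sqrt T$ for one agent [13, 14].

With one agent, the best posted price is optimal among all truthful mechanisms [11]. With two agents, it is generally not [12]. This suggests a question.

> *Can posted prices be harder to learn than a single price in a market where they are nearly optimal? If not, can the broker profit from the structure that makes them hard to learn?*

The answers are no and yes.

### 1.1 Our Results

Regret is always measured against the best posted prices. All upper bounds use only one-bit feedback.

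- **Posted prices.** For regular valuations we obtain regret $\tilde O(\sqrt T+G^{1/5}T^{3/5})$ (Thm. 6.1). Here $G$ is the unknown advantage of the best *two-offer mechanism* over the best posted prices. This refines the $\tilde O(T^{3/5})$ bound of [1] in the same model. It is tight even when $G$ is replaced by the advantage of the optimal mechanism (Thm. 7.3).
- **One counteroffer.** A learner that may switch once to a two-offer mechanism has regret $\tilde O(\sqrt T)$ and never trades at a loss (Thm. 6.1). Arbitrary truthful mechanisms and full feedback cannot improve this rate (Thm. 7.2).
- **A general reduction.** Consider any class of independent valuations with one-sided regret $O(T^\gamma)$, where $\gamma\ge1/2$. With a counteroffer, its bilateral regret is $\tilde O(T^\gamma)$. Without one, every class with $\gamma=1/2$ has regret $\tilde O(T^{3/5})$ (Thm. 5.1).
- **The hard instances.** Our regret is governed by the length of *chains*: nearly optimal price pairs, any two of which combine into a mechanism that beats all posted prices. Conversely, a long chain in any nondegenerate regular instance forces matching regret on a nearby regular instance (Thm. 7.1).

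| Learner | Independent regular instances | Minimax regret |
|---|---|---|
| Posted prices | All | $\tilde\Theta(T^{3/5})$ [1] |
| Posted prices | Posted prices within $g$ of optimal | $\tilde\Theta(\sqrt T+g^{1/5}T^{3/5})$ |
| One counteroffer | All | $\tilde\Theta(\sqrt T)$ |

We do not optimize logarithmic factors. Our results do not subsume the MHR bound of [1], since $G$ can be large under MHR.

### 1.2 Challenges

**An unknown benchmark.** The lower bound of [1] hides the optimum in a small bump on a curve of equally good prices. A learner with $\sqrt T$ regret has no time to find the bump. It must certify that a mechanism beats a benchmark it has not located.

**No uniform gain.** Counteroffers may gain almost nothing, for example when the seller is nearly deterministic. The learner must then optimize posted prices precisely, even though a whole segment of them may be nearly optimal.

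### 1.3 Related work

**Learning in bilateral trade.** The closest work is [1]. We reuse its Sierpinski sampling for initialization, and the instance in Theorem 7.3 is a one-parameter variant of its hard instance. For correlated i.i.d. valuations, Castiglioni, Lunghi, and Marchesi obtained the rates $T^{3/4}$, $T^{7/10}$, and $T^{2/3}$ [4, 5, 6]. Di Gregorio et al. [7] achieve $\tilde O(\sqrt T)$ regret against all truthful mechanisms, but their learner observes the valuations.

**Richer mechanisms.** Matching a benchmark with slightly greater resources is in the spirit of Bulow and Klemperer [3]. Zuo [16] studies menus of lotteries in dynamic pricing, where the buyer's choice is the feedback. Our counteroffer plays no informational role: the learner ignores all feedback after switching to it.

**Pricing and bandits.** Online pricing goes back to [9], and its regular case to [13, 14]. Our one-sided routine adapts the three-point search of Agarwal et al. [2]. Chains play the role that packings of nearly optimal arms play in zooming bounds [10].

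## 2 The Learning Model

In each of $T$ rounds, fresh independent valuations $s,b\in[0,1]$ are drawn from an unknown product distribution $\mathcal D$. Write $F(p)=\mathbb P(s\le p)$ and $S(q)=\mathbb P(b\ge q)$. Posting $(p,q)$ reveals the bit $\mathbf 1\{s\le p,\ b\ge q\}$ and earns, in expectation,
$$\mu(p,q)=(q-p)F(p)S(q).$$
We call $q-p$ the *spread*. Let $\mu^\star=\max\mu$ and $\Delta=\mu^\star-\mu$. The regret $R_T$ is $T\mu^\star$ minus the learner's expected total profit.

**Regular distributions.** As in [1], an instance is *regular* if it has strictly positive densities $f_s,f_b$ and the functions $\psi(s)=s+F(s)/f_s(s)$ and $\phi(b)=b-S(b)/f_b(b)$ are nondecreasing. We use three standard facts.

1. Regularity makes $1/F$ and $1/S$ convex ([8]; see also [1, Lemma 6.2]).
2. A convex, strictly increasing $Y$ on $[0,1)$ with $Y(0)=1$ and $Y(1^-)=\infty$ defines a regular buyer through $S=1/Y$. Indeed, $\phi(q)=q-Y(q)/Y'(q)$ is the root of the tangent at $q$.
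3. A truthful (dominant-strategy incentive-compatible and individually rational) mechanism that trades with probability $X(s,b)$ earns at most $\mathbb E[X(\phi-\psi)]$. The optimal profit is $\mathrm{OPT}=\mathbb E(\phi-\psi)_+$ [12]. Also, $\mathbb E\phi_+=\max_q qS(q)$ [11].

**Definition 2.1 (Two-offer mechanism).** Let $x_1=(p_1,q_1)$ and $x_2=(p_2,q_2)$, with $p_1<p_2$ and $q_1<q_2$. The broker opens with $(p_1,q_2)$. If the seller accepts, the buyer's price drops to $q_1$. If the buyer accepts, the seller's price rises to $p_2$. Acceptances are binding, and trade occurs if both agents accept their final prices.

Trade occurs exactly when the agents would accept $x_1$ or $x_2$. This rule is monotone and the payments are its thresholds, so the mechanism is truthful. It never trades at a loss if $p_2\le q_1$. Checking the three trading cases shows that its expected profit is
$$\mu(x_1)+\mu(x_2)-\mu(p_1,q_2)=\mu^\star+\Delta(p_1,q_2)-\Delta(x_1)-\Delta(x_2).\tag{1}$$
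Let $G$ be the supremum of the positive part of this profit minus $\mu^\star$. Then $G\le1$, and $G\le\mathrm{OPT}-\mu^\star$ on regular instances.

**Definition 2.2 (Chain).** An *$\varepsilon$-chain* is a sequence of pairs $x_i=(p_i,q_i)$ with $p_i\le q_i$ and $q_1<\dots<q_N$, such that
$$\Delta(x_i)\le\varepsilon\ \text{ for all } i,\qquad \Delta(p_i,q_j)\ge8\varepsilon\ \text{ for all } i<j.$$
Let $N_\varepsilon\ge1$ be the largest length of an $\varepsilon$-chain.

**Definition 2.3 (One-sided rate).** Let $A\ge1$ and $\gamma\in[1/2,1)$. A class of product distributions has *one-sided rate* $(A,\gamma)$ if the following holds. Take any $n\le T$ and any horizontal or vertical segment $I$ on which the spread is positive and varies by a factor of at most two. Then some one-bit algorithm, posting only in $I$, has expected $n$-round regret at most $An^\gamma$ against the best pair in $I$, throughout the class.

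On such a segment, the problem is pricing to one agent, with demand multiplied by an unknown constant.

## 3 Technical Overview

The analysis rests on an identity. For $p<q_0$ and $q>p_0$,
$$\mu(p_0,q_0)\,\mu(p,q)=\mu(p_0,q)\,\mu(p,q_0)\,(1-uv),\qquad u=\frac{p-p_0}{q_0-p},\quad v=\frac{q_0-q}{q-p_0}.\tag{2}$$
By independence, the same probabilities appear on both sides. What remains is
$$(q-p)(q_0-p_0)=(q-p_0)(q_0-p)-(p-p_0)(q_0-q).$$
Thus (2) is an exact form of the supermodularity [15] of $\log\mu$.

**Pivots.** Suppose that $(p_0,q_0)$ is $\varepsilon$-optimal and *wider* than an optimal pair $(p^\star,q^\star)$, meaning $p_0\le p^\star$ and $q_0\ge q^\star$. Then (2) forces $0\le uv\le\varepsilon/\mu^\star$ at the optimum. The two prices barely interact, so one-sided searches along the row and column of this *pivot* improve the accuracy by any constant factor.

**A dichotomy.** The learner then needs pivots at the improved accuracy. It finds a nearly optimal pair with a low seller price and raises the buyer price as far as near-optimality allows. If no nearly optimal pair has a higher buyer price, one pivot suffices. Otherwise the learner has found a chain of length two, and by (1) it can beat $\mu^\star$.

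**Without counteroffers.** The learner keeps one pivot for each element of a chain. A chain of length $N$ yields a two-offer mechanism that gains $\tilde\Omega(N^2\varepsilon)$, once $N$ exceeds a polylogarithmic threshold. Hence $N=\tilde O(1+\sqrt{G/\varepsilon})$. Balancing the exploration cost $N/\varepsilon$ against $\varepsilon T$ gives $\sqrt T+G^{1/5}T^{3/5}$.

## 4 Long Chains Yield Better Mechanisms

This section and the next assume only independence.

**Lemma 4.1 (Chains).** Let $x_1,\dots,x_N$ be an $\varepsilon$-chain with $N\ge2$, and let $L=\log_2(2/\varepsilon)$.

1. The seller prices increase strictly. Any two elements form a two-offer mechanism with profit at least $\mu^\star+6\varepsilon$.
2. If $N>32L$, one of these mechanisms never trades at a loss.
3. $N=O\big(L^2(1+\sqrt{G/\varepsilon})\big)$.

*Proof.* Since $\mu(p_1,q_2)\ge0$, we have $e:=\varepsilon/\mu^\star\le1/8$. In particular, $\mu(x_i)>0$ and $p_i<q_i$.

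**Step 1: Order the chain.** Suppose $i<j$ and $p_j\le p_i$. Apply (2) with $(p_0,q_0)=x_j$ and $(p,q)=x_i$. Here $u,v\ge0$, so $(1-e)^2\le1-8e$, which is false. Part 1 now follows from (1).

**Step 2: Form clusters.** The sequences $F(p_i)$ and $S(q_i)$ are monotone and lie in $[7\varepsilon,1]$. Grouping indices by $\lfloor\log_2F(p_i)\rfloor$ and $\lfloor\log_2S(q_i)\rfloor$ therefore gives at most $2L$ groups.

Within a group, all products $F(p_i)S(q_j)$ lie in some interval $[P_0,4P_0]$. Put $d=\mu^\star/P_0$. Then $q_j-p_i\le d$ and $q_i-p_i\ge d/8$ for all $i,j$ in the group. Its seller prices span less than $d$, so we can split it into 16 *clusters* whose seller prices span at most $d/16$. Within a cluster,
$$d/16\le q_j-p_i\le d\qquad\text{for all } i,j.\tag{3}$$
If $N>32L$, two elements share a cluster, and (3) proves part 2.

**Step 3: Bound each step from below.** Fix a cluster and relabel it $x_0,\dots,x_n$. Let $a_i=p_i-p_{i-1}$ and $b_i=q_i-q_{i-1}$, both of which lie in $(0,d]$. Applying (2) to $x_{i-1}$ and $x_i$ and using (3) gives
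$$(1-e)^2\le(1-8e)\,(1+256a_ib_i/d^2).$$
Hence $a_ib_i\ge ed^2/64$, and so $a_i\in[ed/64,d]$.

**Step 4: Combine the steps.** The $a_i$ fall into at most $L+6$ dyadic ranges. Let $r=\lfloor n/(2L+12)\rfloor$, and suppose $r\ge1$. Some range $(a/2,a]$ contains at least $2r$ of them. Choose $k$ with $r$ of these steps before $x_k$ and $r$ after it. Then
$$(p_k-p_0)(q_n-q_k)\ge\frac{ra}{2}\cdot\frac{red^2}{64a}=\frac{r^2ed^2}{128}.$$
Apply (2) to $y=(p_0,q_n)$ and $x_k$. By (3), $uv\ge r^2e/128$, so
$$(1-\Delta(y)/\mu^\star)(1-e)\le1-r^2e/128.$$
Thus $\Delta(y)\ge(r^2/128-1)\varepsilon$. By (1), the mechanism formed by $x_0$ and $x_n$ gives $G\ge(r^2/128-3)\varepsilon$.

Each cluster therefore has $O(L(1+\sqrt{G/\varepsilon}))$ elements, and part 3 follows. ∎

## 5 A Reduction to One-Sided Pricing

**Theorem 5.1 (Reduction).** Consider a class with one-sided rate $(A,\gamma)$.

(a) One posted-price algorithm guarantees, on every instance of the class,
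$$R_T=\tilde O\Big(\sup_{\varepsilon>0}\ \varepsilon\min\big\{T,\ N_\varepsilon(A/\varepsilon)^{1/(1-\gamma)}\big\}\Big).$$
In particular,
$$R_T=\tilde O\Big(AT^\gamma+A^{\frac2{3-\gamma}}G^{\frac{1-\gamma}{3-\gamma}}T^{\frac{1+\gamma}{3-\gamma}}\Big).$$

(b) An algorithm that may switch once, permanently, to a two-offer mechanism guarantees $R_T=\tilde O(AT^\gamma)$. It never trades at a loss and ignores all feedback after the switch.

The hidden constants and powers of $\log T$ depend only on $\gamma$.

Assume $T$ is large, and let $C$ denote a sufficiently large constant. Take a power of two $K\in[\sqrt T,2\sqrt T)$. Let $\mathscr A$ be the set of pairs $p<q$ on the grid of mesh $1/K$. Fix a maximizer $x^\star=(p^\star,q^\star)$ of $\mu$ on $\mathscr A$, and put $M=\mu(x^\star)$. Rounding $p$ up and $q$ down shows that $\mu^\star-M\le2/K$.

We analyze each routine as if it ran to completion. Truncation at round $T$ can only reduce its regret, because $\Delta\ge0$.

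### 5.1 Initialization

The following lemma is the Sierpinski sampling of [1, Section 3.3]. We include a proof that allows atoms.

**Lemma 5.2 (Initialization).** There is a routine that, with probability at least $1-1/T$, incurs regret $O(K\log^3T)$ and does one of the following:

- it correctly reports that $M=O(1/K)$; or
- it returns $\varepsilon_0\in[2^{12}/K,\,M/2]$ and a table $\hat\mu$ with $|\hat\mu-\mu|\le2^{-12}\varepsilon_0$ on $\mathscr A$.

*Proof.* For each dyadic interval whose midpoint $m$ is on the grid, collect the grid pairs $(p,m)$ and $(m,q)$ with $p\le m\le q$ in that interval. This gives $O(K\log K)$ pairs. For every $(p,q)\in\mathscr A$, some $m\in[p,q]$ has $(p,m)$, $(m,q)$, and $(m,m)$ all collected. The trade probability $P$ satisfies
$$P(p,q)P(m,m)=P(p,m)P(m,q),$$
and $P(p,q)$ is the smallest of these four numbers.

Let $\theta=2^{-18}$. For $\delta=1,\frac12,\frac14,\dots$ with $\delta\ge2^{14}/K$, post each collected pair $\lceil C\log T/\delta\rceil$ times. By Chernoff's bound, with probability at least $1-1/T$, every empirical frequency $\bar P$ satisfies $|\bar P-P|\le\theta P$ if $P\ge\theta\delta/2$, and $\bar P<\theta\delta$ otherwise.

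If one of the three frequencies associated with $(p,q)$ is below $\theta\delta$, set $\hat\mu(p,q)=0$. In this case $\mu(p,q)\le2\theta\delta$. Otherwise set $\hat\mu(p,q)=(q-p)\bar P(p,m)\bar P(m,q)/\bar P(m,m)$. In both cases,
$$|\hat\mu-\mu|\le4\theta(\mu+\delta).$$

Stop as soon as $\max\hat\mu\ge\delta$, and return $\varepsilon_0=\delta/4$. Stopping implies $\delta\le2M$, and not stopping implies $M\le3\delta/2$. Hence $M\le3\delta$ at every scale reached. Each scale therefore costs $O(K\log^2T)$ regret, and the final error is at most $16\theta\delta=2^{-12}\varepsilon_0$. If no scale stops, then $M=O(1/K)$. ∎

### 5.2 Searching with low regret

An *$\varepsilon$-cover* consists of a number $B$ with $|B-M|\le\varepsilon$ and *pivots* $y_i=(p_i,r_i)\in\mathscr A$, with $0=r_0<r_1<\dots<r_N$ and $\mu(y_i)\ge M-\varepsilon$. We require $x^\star$ to lie in one of the regions
$$Q_i=\{(p,q)\in\mathscr A:\ p\ge p_i,\ r_{i-1}<q\le r_i\}.$$
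Given such a cover, set
$$\eta=2^{-12}\varepsilon,\qquad n=\big\lceil(CA\log T/\eta)^{1/(1-\gamma)}\big\rceil.$$
Then $An^\gamma\le\eta n/10$ and $\eta^2n\ge C\log T$. We divide time into *slots* of $n$ rounds.

We use three searches:

- $\mathrm{Point}$ takes a pair in $\mathscr A$.
- $\mathrm{Line}$ takes a horizontal or vertical grid segment in $\mathscr A$.
- $\mathrm{Box}$ takes the intersection of some $Q_i$ with an axis-parallel rectangle.

Each returns a pair from its input together with a *score*, or returns nothing with score $-\infty$.

**Lemma 5.3 (Searches).** Suppose we have an $\varepsilon$-cover with $\varepsilon\le M/2$ and $\eta\ge1/K$. Each search can be implemented with $O(\log^3T)$ slots, each of conditional expected regret at most $8\varepsilon n$. Except with probability $T^{-2}$ per call, a returned pair $x$ scores at most $\mu(x)+\eta$, and:

1. $\mathrm{Point}(x)$ scores at least $\mu(x)-\eta$ if $\mu(x)\ge M-2\varepsilon$.
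2. $\mathrm{Line}(I)$ scores at least $\max_I\mu-3\eta$ if $\max_I\mu\ge M-\varepsilon$.
3. $\mathrm{Box}(R)$ scores at least $M-23\eta$ if $x^\star\in R$.

*Proof.* **Step 1: Limit the loss in a slot.** Let $D_t$ be $tB$ minus the realized profit in the first $t$ rounds of the slot. If $D_t>4\varepsilon n$, abort and post $y_1$ for the rest of the slot.

By optional stopping, the expected sum of $B-\mu(x_t)$ up to the abort or the end of the slot is at most $4\varepsilon n+2$. Both $\mu^\star-B$ and $\Delta(y_1)$ are at most $2\varepsilon$. The slot thus has expected regret at most $6\varepsilon n+2\le8\varepsilon n$.

For the accuracy guarantees, consider the run without aborting. By the maximal Azuma–Hoeffding inequality, except with probability $2T^{-2C}$,
$$\Big|D_t-\sum_{\tau\le t}(B-\mu(x_\tau))\Big|\le\eta n\qquad\text{for all } t\le n.\tag{4}$$

**Step 2: Points.** Post $x$ for one slot. Unless the slot aborts, return $x$ with its average profit as the score. Under (4), the error is at most $\eta$. If $\mu(x)\ge M-2\varepsilon$, then $D_t\le3\varepsilon n+\eta n$, so the slot does not abort.

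**Step 3: Lines.** Split $I$ into $O(\log K)$ grid segments on which the spread varies by a factor of at most two. On the convex hull of each, run the one-sided algorithm for $\lceil C\log T\rceil$ independent slots. From each slot that does not abort, take a uniformly random posted pair and round it to the grid toward smaller spread. Apply $\mathrm{Point}$ to all these candidates, and return the one with the highest score.

Suppose $\max_I\mu\ge M-\varepsilon$, and consider the piece containing the maximum. Let $m$ be the maximum of $\mu$ on its convex hull. By Markov's inequality, each of the following has probability at least $9/10$ in a given slot:

- $\sum_{\tau\le n}(m-\mu(x_\tau))\le\eta n$;
- the sampled pair has profit at least $m-\eta$.

The first event and (4) give $D_t\le2\varepsilon n+2\eta n$, so there is no abort. Rounding loses at most $1/K\le\eta$. Each slot therefore yields a candidate of profit at least $\max_I\mu-2\eta$ with probability at least $1/2$. Repetition and part 1 prove part 2. Note that the returned pair has profit at least $\max_I\mu-4\eta$.

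**Step 4: Boxes.** Let $y=(p_0,q_0)$ be the pivot of the region. Write $R=\mathscr A\cap(I\times J)$, with grid intervals $I\subseteq[p_0,q_0)$ and $J\subseteq(p_0,q_0]$.

The quantities $u(p)$ and $v(q)$ in (2) are monotone and take values in $\{0\}\cup[1/K,K]$. Split $I$ into $O(\log K)$ intervals on which $u$ is zero or varies by a factor of at most $1+\eta/\varepsilon$. Split $J$ likewise according to $v$.

Call $\mathrm{Line}$ on $I'\times\{q_0\}$ for each piece $I'$, and on $\{p_0\}\times J'$ for each piece $J'$. Combine every seller price from the first family with every larger buyer price from the second. Apply $\mathrm{Point}$ to these pairs, and return the one with the highest score.

Suppose $x^\star\in R$, and write $u^\star=u(p^\star)$ and $v^\star=v(q^\star)$. Identity (2) reads
$$M\mu(y)=\mu(p_0,q^\star)\,\mu(p^\star,q_0)\,(1-u^\star v^\star).$$
Both profits on the right are at most $M$, so both are at least $\mu(y)\ge M-\varepsilon\ge M/2$. For the same reason, $u^\star v^\star\le\varepsilon/M\le1/2$.

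Part 2 therefore applies to the pieces containing $p^\star$ and $q^\star$. Let $\hat p$ and $\hat q$ be the prices they return. Substituting them reduces each of the two profits by a fraction of at most $8\eta/M$. Moreover,
$$u(\hat p)v(\hat q)\le(1+\eta/\varepsilon)^2u^\star v^\star\le u^\star v^\star+3\eta/M,$$
so the last factor falls by a fraction of at most $6\eta/M$. By (2), $\mu(\hat p,\hat q)\ge M-22\eta>0$. This pair is thus among those evaluated, and it scores at least $M-23\eta$.

A union bound over the $O(\log^3T)$ slots gives the stated failure probability. ∎

### 5.3 Refining the cover

A *phase* turns an $\varepsilon$-cover into an $\varepsilon/2$-cover. It first calls $\mathrm{Box}$ on every $Q_i$ and lets $B'$ be the highest score. It then uses two binary searches.

$\mathrm{Left}(R)$. Call a grid threshold $\pi$ *successful* if $\mathrm{Box}(R\cap\{p\le\pi\})$ scores at least $B'-24\eta$. Empty sets fail. If $\pi=1$ fails, return nothing. Otherwise, bisect to find a successful $\pi$ for which $\pi-1/K$ fails, and return the pair found at $\pi$.

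$\mathrm{Top}(p,q)$. Call a grid threshold $\rho>q$ *successful* if $\mathrm{Line}(\{p\}\times[\rho,1])$ scores at least $B'-\varepsilon/4$. Declare $\rho=q$ successful, with pair $(p,q)$, and declare $\rho=1+1/K$ a failure. Bisect to find a successful $\rho$ for which $\rho+1/K$ fails, and return the pair found at $\rho$.

Neither bisection requires the outcomes to be monotone. The phase ends with the following sweep.

> **Sweep.** Set $r=0$ and repeat:
> 1. Among the outputs of $\mathrm{Left}(Q_i\cap\{q>r\})$, $i=1,\dots,N$, choose a pair $x$ with the smallest seller price. If there is none, stop.
> 2. Record $x$ as a *witness* and $y=\mathrm{Top}(x)$ as a new pivot.
> 3. Set $r$ to the buyer price of $y$.

The outputs of $\mathrm{Left}$ are stored. The regions occupy disjoint ranges of rows, so each iteration after the first needs at most one new call to $\mathrm{Left}$.

**Lemma 5.4 (Refinement).** Suppose all searches meet their guarantees. At every stage, the witnesses form an $\varepsilon/64$-chain. At the end, $B'$ and the new pivots form an $\varepsilon/2$-cover. A phase with $N$ old pivots and $N'$ witnesses uses $O((N+N')\log^4T)$ slots.

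*Proof.* Lemma 5.3 gives $M-23\eta\le B'\le M+\eta$. Every witness thus has profit at least $M-48\eta$, and so
$$\Delta(x)\le48\eta+2/K\le\varepsilon/64.$$
Every new pivot is either a witness or has profit at least $B'-\varepsilon/4-\eta$. In both cases its profit is at least $M-\varepsilon/2$.

Consider the last failing segment of $\mathrm{Top}(p,q)$. If it contained a pair of profit at least $M-\varepsilon/8$, its score would be at least $M-\varepsilon/8-3\eta\ge B'-\varepsilon/4$, a contradiction. Hence $\Delta(p,q')\ge\varepsilon/8$ for every grid price $q'$ above the new pivot. All later witnesses have such buyer prices. This proves the chain property.

If $x^\star\in R$, every threshold $\pi\ge p^\star$ succeeds, so $\mathrm{Left}(R)$ returns a seller price of at most $p^\star$. Thus, while $r<q^\star$, the sweep continues and its next pivot has seller price at most $p^\star$. The value of $r$ increases strictly. The iteration in which it first reaches or exceeds $q^\star$ creates a region containing $x^\star$.

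Finally, the phase makes $O((N+N')\log K)$ searches. ∎

### 5.4 Proving the regret bounds

*Proof of Theorem 5.1.* **The algorithm.** Run the initialization. If it reports $M=O(1/K)$, post $(0,0)$ thereafter, at regret $O(\sqrt T)$.

Otherwise, run a first phase with $\varepsilon=\varepsilon_0$ and the single region $Q_1=\mathscr A$. Answer every search by maximizing $\hat\mu$ over its input, with $\hat\mu$ as the score. These answers meet the accuracy guarantees of Lemma 5.3 and need neither pivots nor trading rounds. The proof of Lemma 5.4 applies and gives an $\varepsilon_0/2$-cover.

Continue with phases at $\varepsilon_0/2,\varepsilon_0/4,\dots$ as long as $\eta\ge1/K$ and $n\le T$. Then post a pivot for all remaining rounds. At that point $\varepsilon=O(1/K+AT^{\gamma-1}\log T)$, so those rounds cost $\tilde O(AT^\gamma)$. If an instruction is ever undefined, post $(0,0)$ thereafter.

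**Part (a).** At most $T$ of the phases' searches use trading rounds. The probability that the initialization or a completed search violates its guarantee is thus $O(1/T)$. Rounds after the first violation contribute $O(1)$ to the regret.

Charge every slot begun before a violation its conditional expected regret bound $8\varepsilon n$. Since $n\le T$, the slots begun in a phase have total length at most $2T$. By Lemma 5.4, the phase at accuracy $\varepsilon$ has at most $N_{\varepsilon/32}$ old pivots and $N_{\varepsilon/64}$ witnesses. Its total charge is at most
$$8\varepsilon\min\big\{2T,\ O(\log^4T)\,(N_{\varepsilon/32}+N_{\varepsilon/64})\,n\big\}.\tag{5}$$
There are $O(\log T)$ phases. The supremum in the theorem is at least $AT^\gamma$, as seen by taking $\varepsilon=AT^{\gamma-1}$. It therefore absorbs the initialization and the final rounds, and the first bound follows.

For the second bound, scales $\varepsilon<1/T$ contribute at most 1. At the other scales, Lemma 4.1 gives $N_\varepsilon=\tilde O(1+\sqrt{G/\varepsilon})$. Write $k=1/(1-\gamma)$. The inequality $\min\{T,X\}\le T^{1-\lambda}X^\lambda$, with $\lambda=1/k$ and with $\lambda=2/(2k+1)$, yields
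$$\varepsilon\min\{T,(A/\varepsilon)^k\}\le AT^\gamma,$$
$$\varepsilon\min\{T,\sqrt{G/\varepsilon}\,(A/\varepsilon)^k\}\le A^{\frac2{3-\gamma}}G^{\frac{1-\gamma}{3-\gamma}}T^{\frac{1+\gamma}{3-\gamma}}.$$

**Part (b).** Add one rule. As soon as two witnesses $x_i,x_j$ of the same phase, with $i<j$, satisfy $p_i<p_j\le q_i$, run their two-offer mechanism for all remaining rounds.

This mechanism never trades at a loss, and neither does any pair posted earlier. In the absence of a violation, Lemma 4.1 shows that it earns more than $\mu^\star$, and that each phase has only $O(\log T)$ witnesses before the switch. We can therefore replace both chain lengths in (5) by $O(\log T)$, which gives $\tilde O(AT^\gamma)$. ∎

## 6 Regret for Regular Distributions

**Theorem 6.1 (Regular distributions).** Let $H_T=\sup_{\varepsilon>0}\min\{\varepsilon T,\ N_\varepsilon/\varepsilon\}$. One posted-price algorithm guarantees, on every independent regular instance,
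$$R_T=\tilde O(H_T),\qquad\text{where}\quad H_T=\tilde O(\sqrt T+G^{1/5}T^{3/5}).$$
With one permanent switch to a two-offer mechanism, the regret is $\tilde O(\sqrt T)$.

This follows from Theorem 5.1 and the next lemma. The one-sided rate is known [14]. We prove the version we need, which has a restricted price range and rescaled demand.

**Lemma 6.2.** Regular instances have one-sided rate $(O(\log^{3/2}T),1/2)$.

*Proof.* Parametrize the segment by its spread $t\in[t_0,t_1]$, where $t_1\le2t_0$. The profit is $r=tP(t)$, with $P$ nonincreasing and $1/P$ convex (possibly infinite). Let $r^\star$ be its maximum, which we may assume is positive. In the variable $z=1/t$, two properties hold:

- $1/r=z/P(1/z)$ is convex, as the perspective of a convex function;
- $r\ge r^\star/2$ at every $z$ to the right of a maximizer.

Let $w_k=\sqrt{2\log(2n)/k}$. By Hoeffding's inequality, except with probability $O(1/n)$, every average of $k$ samples used below has error at most $w_k$. Assume this event.

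First post $t_0$ until its average profit $\hat r$ reaches $3w_k$, and set $r_0=\hat r-w_k$. Then $r^\star/4\le r_0\le r^\star$. Before stopping we have $r^\star\le8w_k$, so this step costs $O(\sqrt{n\log(2n)})$.

Next, maintain an interval of $z$ containing a maximizer. In each epoch, post its three quartile points in turn, with fresh averages $\hat r_1,\hat r_2,\hat r_3$. After pass $k$, apply the following rules.

- If $\hat r_1+w_k<r_0/2$ or $\hat r_1<\max_i\hat r_i-2w_k$, delete the first quarter and end the epoch.
- Otherwise, if $\hat r_3<\max_i\hat r_i-2w_k$, delete the last quarter and end the epoch.

The two properties show that no maximizer is deleted.

Suppose neither rule applies. Then the true profits satisfy $r_1\ge r^\star/8-2w_k$ and $r_1,r_3\ge\max_ir_i-4w_k$. Convexity gives $r_2\ge\min\{r_1,r_3\}$.

If $w_k>r^\star/96$, all three gaps are $O(w_k)$. Otherwise all three profits are at least $r^\star/16$, so their reciprocals differ by at most $\kappa=1024w_k/(r^\star)^2$. Every point of the interval lies at most one step beyond two adjacent quartile points. Extrapolating by convexity gives $1/r^\star\ge\min_i(1/r_i)-\kappa$, and hence $r^\star-r_i\le2048w_k$.

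Each epoch thus costs $O(\sum_{k\le n}w_k)=O(\sqrt{n\log(2n)})$. After $\lceil4\log n\rceil$ epochs, the remaining spreads differ by at most $1/n$. Posting the smallest one thereafter costs at most 1. ∎

## 7 Lower Bounds

### 7.1 Every long chain is an obstacle

**Theorem 7.1 (Local lower bound).** There are universal constants $c,C>0$ with the following property. Let $\mathcal D$ be regular with $\mu^\star\ge\beta>0$. Suppose it has an $\varepsilon$-chain of length $N\ge C\log(1/\varepsilon)$, with $\varepsilon\le\beta^2/4$ and $S(q_1)\le1-\beta$.

Then there are regular instances $\mathcal D_1,\dots,\mathcal D_N$, with the same seller and with $0\le S_i-S\le2\varepsilon/\beta^2$, such that every posted-price algorithm has regret at least
$$\frac{c\beta^4}{\log(1/\varepsilon)}\min\{\varepsilon T,\ N/\varepsilon\}$$
on one of them. This holds even if the algorithm knows $\mathcal D$ and observes both acceptance decisions.

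*Proof.* Put $e=\varepsilon/\mu^\star\le1/8$ and $Y=1/S$.

**Step 1: Perturb the buyer.** Let $Y_i$ be the largest convex function with $Y_i\le Y$ and $Y_i(q_i)\le(1-2e)Y(q_i)$. Let $\kappa=2e/\beta\le1/2$. The function $1+(1-\kappa)(Y-1)$ is convex and meets both constraints, so
$$1+(1-\kappa)(Y-1)\le Y_i\le Y.\tag{6}$$
Hence $Y_i$ is strictly increasing, and $S_i=1/Y_i$ defines a regular buyer with $0\le S_i-S\le\kappa\le2\varepsilon/\beta^2$.

Under $\mathcal D_i$, the pair $x_i$ earns at least $\mu^\star(1-e)/(1-2e)\ge\mu^\star+\varepsilon$. Let $W_i=\{q:Y_i(q)<Y(q)\}$. A buyer price outside $W_i$ has regret at least $\varepsilon$ and produces the same feedback as under $\mathcal D$. Inside $W_i$, the chi-squared bound and (6) give
$$\mathrm{KL}\big(\mathrm{Bern}(S)\,\|\,\mathrm{Bern}(S_i)\big)\le\frac{(Y-Y_i)^2}{Y^2(Y_i-1)}\le\frac{2\kappa^2(Y-1)}{Y^2}\le\frac{2\varepsilon^2}{\beta^4}.$$

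**Step 2: Bound the overlap.** We claim that each $q$ lies in at most $\omega=O(\log(1/\varepsilon))$ of the sets $W_i$. Fix $q\in(0,1)$ and a supporting line $\ell$ of $Y$ at $q$. Its slope is positive.

If $q\in W_i$, then $\ell(q_i)>(1-2e)Y(q_i)$, since otherwise $Y_i\ge\ell$. For these indices, the numbers $h_i=1/\ell(q_i)$ decrease in $i$ and satisfy
$$S(q_i)\le h_i\le\frac{S(q_i)}{1-2e}\le\frac43.$$
For two such indices $i<j$, the chain property gives $S(q_j)/S(q_i)\le(1-8e)/(1-e)$. It follows that $h_i-h_j\ge5eS(q_i)\ge\varepsilon$.

Now take three such indices $i<j<k$. The quantity
$$\frac{(1-2e)F(p_j)}{\mu^\star}\cdot\frac{q'-p_j}{\ell(q')}$$
is an affine function of $1/\ell(q')$. It is at most $1$ at $q'=q_i$, at least $1-3e$ at $q'=q_j$, and at most $1-8e$ at $q'=q_k$. Therefore $h_j-h_k\ge\frac53(h_i-h_j)$.

The consecutive differences thus start from at least $\varepsilon$, grow geometrically, and sum to at most $4/3$. This proves the claim.

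**Step 3: Average over the instances.** Choose $C$ so that $N\ge4\omega$. Let $T'$ be the minimum of $T$ and $\lfloor\beta^4N/(16\omega\varepsilon^2)\rfloor$, where the latter is at least 4. Let $T_i$ count the rounds up to $T'$ with buyer price in $W_i$. Then $\sum_iT_i\le\omega T'$.

The KL chain rule and the inequalities of Pinsker and Jensen give
$$\frac1N\sum_i\mathbb E_{\mathcal D_i}[T_i]\le T'\left(\frac\omega N+\sqrt{\frac{\varepsilon^2\omega T'}{\beta^4N}}\right)\le\frac{T'}2.$$
Some $\mathcal D_i$ therefore has regret at least $\varepsilon T'/2$. ∎

To compare with Theorem 6.1, fix $\beta$. Suppose $\mu^\star\ge\beta$ and $S(q)\le1-\beta$ at every pair with $\Delta\le\beta^2/4$. Scales with $\varepsilon<1/T$, with $\varepsilon>\beta^2/4$, or with $N_\varepsilon<C\log(1/\varepsilon)$ contribute only $\tilde O(\sqrt T)$ to $H_T$. Whenever $H_T$ is larger than that, every posted-price algorithm has regret $\Omega(H_T/\log T)$ on a nearby regular instance.

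### 7.2 Tightness of the rates

Both remaining bounds use the regular seller $F(p)=p^\sigma$, with $\sigma\in(0,1]$. Here $\psi(s)=s(1+1/\sigma)$, and the best seller price for a given $q$ is $\sigma q/(1+\sigma)$.

Take any regular buyer with $\mathrm{Rev}:=\max_qqS(q)\ge1/32$. Put $\pi_\sigma=\mathbb P(\psi\le1)=(\sigma/(1+\sigma))^\sigma$. Then
$$(1-5\sigma)\,\pi_\sigma\mathrm{Rev}\le\frac{32^{-\sigma}}{1+\sigma}\,\pi_\sigma\mathrm{Rev}\le\mu^\star\le\mathrm{OPT}\le\pi_\sigma\mathrm{Rev}.\tag{7}$$
The second inequality follows by posting the monopoly price, which is at least $1/32$, with its best seller price. The last uses $(\phi-\psi)_+\le\phi_+\mathbf 1\{\psi\le1\}$. In particular, $\mathrm{OPT}-\mu^\star\le5\sigma$.

**Theorem 7.2.** Fix $g\in(0,1]$. Every learner using truthful mechanisms has regret $\Omega(\sqrt T)$ on some regular instance with $\mathrm{OPT}-\mu^\star\le g$, even if it observes both valuations after each round.

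*Proof.* Let $a=c/\sqrt T$ for a small constant $c$. Define two regular buyers by
$$Y_\pm(q)=\begin{cases}1+4(1\pm a)q,&q\le1/4,\\[2pt] 8q\pm a+\dfrac{(q-1/2)_+^2}{1-q},&q\ge1/4.\end{cases}$$
Both have $\mathrm{Rev}\ge1/32$. By (7), we can choose $\sigma\le g/5$ so small that $\mu^\star\ge\mathrm{Rev}-1/T$ for both.

The densities $Y_\pm'/Y_\pm^2$ have ratio $1+O(a)$ everywhere, so their KL divergence is $O(a^2)$. For small $c$, the two laws of the whole interaction are within total variation distance $1/2$.

On $(1/4,1/2)$, the virtual values are $\phi_\pm=\mp a/8$ and both densities are at least $8/25$. Let $\zeta_t\in[0,1]$ be the trade probability of the round-$t$ mechanism when $s\sim F$ and $b$ is uniform on this interval.

The mechanism earns at most $\mathbb E[X\phi]$, while $\mathrm{Rev}=\mathbb E\phi_+$. Its shortfall from $\mathrm{Rev}$ is thus at least $a\zeta_t/100$ under $Y_+$, and at least $a(1-\zeta_t)/100$ under $Y_-$. The two expected shortfalls sum to at least $a/200$. Hence one instance has regret at least $aT/400-1$. ∎

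**Theorem 7.3.** For every $g\in(0,1]$, every posted-price algorithm has regret $\tilde\Omega(\sqrt T+g^{1/5}T^{3/5})$ on some regular instance with $\mathrm{OPT}-\mu^\star\le g$, even if it observes both acceptance decisions.

*Proof.* Let $\sigma=g/5$. If $\sigma^2T\le\log^6T$, the claim follows from Theorem 7.2. Assume otherwise.

Define $Y(q)=32q^{1+\sigma}+(q-1/2)_+^2/(1-q)$ on $[1/4,1)$, and extend it linearly to $Y(0)=1$. This function is convex and increasing. It satisfies $Y(q)\ge32q^{1+\sigma}$, with equality on $[1/4,1/2]$.

Since $\max_p(q-p)p^\sigma$ is proportional to $q^{1+\sigma}$, every pair $(\sigma q/(1+\sigma),q)$ with $q\in[1/4,1/2]$ is optimal. Moreover, $\mu^\star=\frac1{32}\max_p(1-p)p^\sigma\ge1/128$.

Let $N=\lceil(\sigma^2T)^{1/5}\rceil$, and take the optimal pairs with $q_i=(1+i/N)/4$ for $i=1,\dots,N$. For $i<j$, the ratio $t=q_j/q_i$ lies in $[1+\frac1{2N},2]$, and
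$$\mu(p_i,q_j)/\mu^\star=(1+\sigma)t^{-\sigma}-\sigma t^{-1-\sigma}.$$
This expression equals 1 at $t=1$. On $[1,2]$, its derivative is $-\sigma(1+\sigma)t^{-2-\sigma}(t-1)\le-\sigma(t-1)/8$. Hence
$$\Delta(p_i,q_j)\ge\mu^\star\sigma(t-1)^2/16\ge2^{-13}\sigma/N^2.$$
The pairs thus form an $\varepsilon$-chain with $\varepsilon=2^{-16}\sigma/N^2$.

We have $S(q_1)\le1/2$, $N\ge\log^{6/5}T$, and $\log(1/\varepsilon)=O(\log T)$. For large $T$, Theorem 7.1 therefore applies with $\beta=1/128$. Both $\varepsilon T$ and $N/\varepsilon$ are of order $\sigma^{1/5}T^{3/5}$, which gives the claimed regret.

Finally, each perturbed buyer satisfies $S_i\ge S$, and hence $\mathrm{Rev}\ge1/32$. By (7), each perturbed instance has $\mathrm{OPT}-\mu^\star\le g$. ∎

## References

[1] J. Brüstle, S. Di Gregorio, F. Fusco, and S. Leonardi. Regret bounds for profit maximization in bilateral trade: Learning the best posted-price mechanism. arXiv:2611.08173, 2026.

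[2] A. Agarwal, D. Foster, D. Hsu, S. Kakade, and A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM Journal on Optimization*, 2013.

[3] J. Bulow and P. Klemperer. Auctions versus negotiations. *American Economic Review*, 1996.

[4] M. Castiglioni, A. Lunghi, and A. Marchesi. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868, 2026.

[5] M. Castiglioni, A. Lunghi, and A. Marchesi. Breaking the $T^{3/4}$ barrier for regret minimization with bi-dimensional CDFs. arXiv:2607.20258, 2026.

[6] M. Castiglioni, A. Lunghi, and A. Marchesi. Optimal regret for profit maximization in bilateral trade. arXiv:2611.09558, 2026.

[7] S. Di Gregorio, P. Dütting, F. Fusco, and C. Schwiegelshohn. Nearly tight regret bounds for profit maximization in bilateral trade. *FOCS*, 2025.

[8] C. Ewerhart. Regular type distributions in mechanism design and $\rho$-concavity. *Economic Theory*, 2013.

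[9] R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*, 2003.

[10] R. Kleinberg, A. Slivkins, and E. Upfal. Bandits and experts in metric spaces. *Journal of the ACM*, 2019.

[11] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[12] R. Myerson and M. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 1983.

[13] R. Paes Leme, B. Sivan, Y. Teng, and P. Worah. Pricing query complexity of revenue maximization. *SODA*, 2023.

[14] S. Singla and Y. Wang. Bandit sequential posted pricing via half-concavity. *EC*, 2024.

[15] D. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

[16] S. Zuo. The power of menus in dynamic pricing: Optimal regret and equivalence results. arXiv:2604.24093, 2026.
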